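# Running Time and the Soundness of Neighborhood Limits for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference engines often relax an exact observation by giving each observed coordinate a tolerance or a small amount of noise. Saad's Bayes rule identifies the posterior that this relaxation should approach. Classical differentiation theory guarantees convergence almost everywhere when all coordinates share one tolerance. We ask what happens when each coordinate has its own.

The answer depends on the running time $T$. Consider almost surely terminating programs built from field operations, square roots, branches, loops, coin flips, and standard samples such as uniforms and normals. If $\mathbb E[T^{m-1}]<\infty$, then at almost every observation of rank at most $m$, the relaxed posterior converges weakly to the true posterior however the tolerances tend to zero. The observation law may be singular or of mixed dimension. For every $m\ge2$ the exponent is optimal: there is a program with all lower moments finite whose relaxed posterior diverges at almost every observation. If exponentials and logarithms are allowed, a moment of order $2(m-1)$ suffices. The main tool is a maximal inequality for possibly singular measures, in which the cost of generating a sample replaces the logarithm of the density.

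## 1 Introduction

A probabilistic program draws a random trace $X\sim\mu_{\mathsf X}$ and returns a vector $Z=t(X)\in\mathbb R^n$. The event $Z=z$ usually has probability zero. Saad [19] defines conditioning on this event by disintegration and derives an explicit Bayes rule. Each program path $\pi$ has a rank $m_\pi$, the dimension of the image of its observation map, and $\operatorname{rank}(z)$ is the least rank of a path whose image contains $z$. With respect to Hausdorff measure on the fiber $t^{-1}(z)$, the posterior $\mu_{\mathsf X|\mathsf Z}(\cdot\,|\,z)$ has density

$$
p_{\mathsf X|\mathsf Z}(\pi,w\,|\,z)\ \propto\ \frac{p_{\mathsf X}(\pi,w)\,\mathbf 1[m_\pi=\operatorname{rank}(z)]}{J_\pi(w)}. \tag{1}
$$

Here $w$ lists the continuous samples and $J_\pi$ is the coarea Jacobian.

### 1.1 Conditioning with Tolerances

Sampling on a fiber is difficult, so the observation is often relaxed. A *kernel* is a Borel function $\kappa:\mathbb R\to[0,1]$ that decays faster than every power and satisfies $\kappa\ge\gamma$ on $[-\gamma,\gamma]$ for some $\gamma>0$. For tolerances $\epsilon\in(0,\infty)^n$ and $z$ in the support of $Z$, the *relaxed posterior* is

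$$
\mu^\epsilon(B\,|\,z)=\frac{\int_B\kappa_\epsilon(t(x)-z)\,\mu_{\mathsf X}(dx)}{\int\kappa_\epsilon(t(x)-z)\,\mu_{\mathsf X}(dx)},
\qquad \kappa_\epsilon(y)=\prod_{i=1}^n\kappa(y_i/\epsilon_i). \tag{2}
$$

The choice $\kappa=\mathbf 1_{[-1,1]}$ conditions on a box around $z$. The choice $\kappa(u)=e^{-u^2/2}$ adds Gaussian observation noise.

Saad [19, §7.3] observes, using a theorem of Pfanzagl [17], that admissible neighborhood bases for a fixed map $t$ recover (1) almost everywhere. Cubes form such a basis. But different coordinates have different units, and their tolerances are often tuned separately after the data are seen. This raises the following question.

> For which programs does (2) converge to (1) when $\epsilon_1,\dots,\epsilon_n$ tend to zero at unrelated rates?

### 1.2 A Paradox at Almost Every Observation

Listing 1 chooses between two hypotheses. Under $H=0$ the data are uniform. Under $H=1$ they are slightly perturbed fractions with a common denominator.

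**Listing 1.** Uniform data versus noisy fractions.
```
N = sample D                  # D is any law on the positive integers
Q = 1 + (integer made of N fair random bits)
H = sample bernoulli(0.5)
for i = 1..m
  U[i] = sample uniform(0,1)
  V[i] = sample uniform(0,1)
  A[i] = floor(Q*U[i])        # by N steps of binary search
  Z[i] = if H == 0 then U[i] else A[i]/Q + V[i]/(10*Q^3)
return Z
```

This program terminates almost surely, observes one fixed statistic, and has full rank on every path. The elementary Bayes rule for densities applies to it.

Take $m=2$. If $N$ has finite mean, the relaxed probability of $H=1$ converges to its Bayes value almost everywhere. If $N$ has infinite mean, as the return time of a simple random walk does, then it converges almost nowhere. In that case, on more than $98\%$ of the unit square, Bayes rule gives $H=1$ probability zero while every number in $[0,1]$ is a limit of (2).

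### 1.3 This Work: A Running-Time Threshold

An informal calculation explains why time matters. A path that puts mass $p$ at a point $y$ outweighs a uniform background in some box around $z$ when $\prod_i|y_i-z_i|\ll p$. Such points $z$ occupy volume about $p\log^{m-1}(1/p)$. A path of $T$ fair coin flips has $\log(1/p)=T$, and summing over paths gives $\mathbb E[T^{m-1}]$.

General paths put mass on curved sets of any dimension, possibly with unbounded densities. We prove that the same moment controls them.

**Scope.** Our convergence results hold at almost every observation and give no rate. The returned values must be computed by the operations of §2.1, while guards may be arbitrary measurable tests. We prove optimality of the exponent only for the language without $\exp$ and $\ln$.

**Contributions.**

**(C1)** We prove that a finite moment of order $\ell-1$ of a trace cost makes neighborhood limits sound, provided that either the rank or the number of distinct tolerances is at most $\ell$. For standard algebraic programs, the cost is comparable to the running time (§§2–3).

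**(C2)** We prove a maximal inequality over boxes for the output laws of programs, without assuming that these laws have densities (§4).

**(C3)** We show that Listing 1 obeys an exact dichotomy at this moment, for every law of $N$ (§5).

Section 6 discusses consequences for language design, and §7 discusses related work. All proofs appear in Appendices A and B.

## 2 A Probabilistic Language with Costs

**Notation.** We write $|Y|$ for Lebesgue measure, $\log$ for the binary logarithm, and $[n]=\{1,\dots,n\}$. For $S\subset[n]$, the vector $z_S$ lists the coordinates in $S$, and $\epsilon^S=\prod_{i\in S}\epsilon_i$. Boxes are written $R(z,\epsilon)=\prod_i(z_i-\epsilon_i,z_i+\epsilon_i)$. The space $\mathbb R^{\varnothing}$ is a point of measure one.

### 2.1 Circuits and Program Paths

Fix $\beta\in\{1,2\}$ and the corresponding set of operations

$$
\mathsf{Op}_1=\{+,\,-,\,\times,\ v\mapsto 1/v,\ v\mapsto\sqrt v\},\qquad \mathsf{Op}_2=\mathsf{Op}_1\cup\{\exp,\ln\}.
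$$

A *circuit* of size $k$ is a list of $k$ nodes. Each node is an input, a real constant, or an operation in $\mathsf{Op}_\beta$ applied to earlier nodes. The *domain* consists of the inputs at which all reciprocals have nonzero arguments and all roots and logarithms have positive arguments. The domain is open, and every node is real-analytic on it.

We use the while-language of [19, §5] and count three kinds of steps.

- An *arithmetic step* loads a constant or applies an operation in $\mathsf{Op}_\beta$.
- A *continuous step* samples a real number $w_j$ from a density that may depend measurably on the past.
- A *discrete step* produces an integer $a_i$, either by sampling or as a measurable function of the past. Guards and integer rounding are discrete steps.

The integers produced so far determine the next instruction. Every program is assumed to halt almost surely, without domain errors, and to return $n$ of its computed values.

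A *path* is the list $\pi=(a_1,\dots,a_r)$ produced by a complete run. It determines the running time $T_\pi\ge1$ and a circuit $t_\pi:U_\pi\to\mathbb R^n$ of size at most $T_\pi$, whose inputs are the continuous samples. The trace space is the Polish space $\mathsf X=\coprod_\pi U_\pi$.

The prior $\mu_{\mathsf X}$ has Lebesgue density $p_{\mathsf X}(\pi,w)$ on $U_\pi$. This density is the product of the sample densities, the sample masses, and the indicators that the deterministic discrete steps agree with $\pi$. We put $t(\pi,w)=t_\pi(w)$ and $\mu_{\mathsf Z}=t_\#\mu_{\mathsf X}$.

### 2.2 Ranks and Bases

A trace $x=(\pi,w)$ is *regular* if, for every $S\subset[n]$, the derivative of $t_S$ has constant rank near $x$. Let $m(x)$ be the rank of $t_\pi'(w)$. A *basis* at $x$ is a set $S\subset[n]$ indexing a basis of the row space of $t_\pi'(w)$. The family of bases is $\mathcal B(x)$.

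Almost every trace is regular (Proposition 4.3). Splitting each path into the connected components of its regular set gives the constant-rank setting of [19], in which

$$
\operatorname{rank}(z)=\min\{m(x): x\text{ is regular and }t(x)=z\}.
$$

Disintegrations are almost surely unique, so $\mu_{\mathsf X|\mathsf Z}$ may be read as (1) throughout.

### 2.3 The Cost of a Trace

**Definition 2.1.** The *cost* of a trace is

$$
K(\pi,w)=T_\pi^{\beta}+\sum_i\log(1+|a_i|)+\log^+\Big(p_{\mathsf X}(\pi,w)\prod_j(1+w_j^2)\Big).
$$

The second term charges integers by their bit length. The third charges for very concentrated or very heavy-tailed samples. Intermediate real values incur no charge, however large or small they are.

**Definition 2.2.** A program is *standard* if, for some constant $C_0$, every continuous step has conditional density at most $C_0/(1+w^2)$ and every path satisfies $\sum_i\log(1+|a_i|)\le C_0T_\pi$.

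Standard programs may use Boolean guards, coins of any computed bias, and uniform, normal, exponential, or Cauchy samples. A computed location and scale are applied by arithmetic steps. Since sample masses are at most one, a standard program satisfies

$$
T^\beta\le K\le CT^\beta. \tag{3}
$$

## 3 Soundness of Neighborhood Limits

**Theorem 3.1.** *Let $\ell\ge1$ be an integer and suppose that $\mathbb E[K^{\ell-1}]<\infty$. Fix a kernel and a bounded measurable $h:\mathsf X\to\mathbb R$. For $\mu_{\mathsf Z}$-almost every $z$,*

$$
\int h\,d\mu^\epsilon(\cdot\,|\,z)\longrightarrow\int h\,d\mu_{\mathsf X|\mathsf Z}(\cdot\,|\,z)
$$

*in each of the following regimes:*

*(a) $\operatorname{rank}(z)\le\ell$, and $\epsilon\to0$ without restriction;*

*(b) $z$ has any rank, and $\epsilon\to0$ through vectors with at most $\ell$ distinct entries.*

*Outside a single $\mu_{\mathsf Z}$-null set, $\mu^\epsilon(\cdot\,|\,z)$ converges weakly to $\mu_{\mathsf X|\mathsf Z}(\cdot\,|\,z)$ in both regimes.*

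The null set does not depend on how the tolerances shrink, so they may be chosen after seeing $z$. In the first assertion it does depend on $h$, which is consistent with the impossibility of setwise limits [19, Proposition 3.1].

Combining the theorem with (3) gives a condition on time alone.

**Corollary 3.2.** *The conclusions of Theorem 3.1 hold for a standard program over $\mathsf{Op}_1$ if $\mathbb E[T^{\ell-1}]<\infty$. They hold for a standard program over $\mathsf{Op}_2$ if $\mathbb E[T^{2(\ell-1)}]<\infty$.*

For standard programs over $\mathsf{Op}_1$, the first two cases are the two usual notions of probabilistic termination. Almost-sure termination justifies one tolerance. Finite expected running time justifies two, for any number of observed coordinates.

The classical theorem on differentiation by boxes assumes a density in $L(\log^+L)^{n-1}$ [11]. Corollary 3.2 goes beyond it even when a density exists.

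**Example 3.3.** Let $\mathbb P[N=j]\propto j^{-3}$. Draw $A$ uniformly from $\{0,\dots,2^N-1\}^2$ and $V$ uniformly from $(0,1)^2$, and return $Z=2^{-N}(A+2^{-2^N}V)$. Repeated squaring gives $T=\Theta(N)$, so Corollary 3.2 applies with $\ell=2$.

The density $p_{\mathsf Z}$ is at least $cj^{-3}2^{2^{j+1}}$ on the squares produced by $N=j$. For large $j$, these squares put mass at least $c_Oj^{-3}$ in any given nonempty open set $O\subset(0,1)^2$. Hence $\int_Op_{\mathsf Z}(\log^+p_{\mathsf Z})^\alpha=\infty$ for every such $O$ and every $\alpha>0$.

## 4 A Maximal Inequality for Program Outputs

Theorem 3.1 compares two estimates for the probability of a box: an upper bound on what rare traces contribute, and a lower bound on the total.

### 4.1 The Contribution of Rare Traces

For a measure or density $\nu$ on $\mathbb R^S$, define

$$
M_\ell\nu(y)=\sup\Big\{\frac{\nu(R(y,r))}{|R(y,r)|}\ :\ r\in(0,\infty)^S\text{ has at most }\ell\text{ distinct entries}\Big\}.
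$$

When $|S|\le\ell$, this is the strong maximal function. For an event $B\subset\mathsf X$, put $\nu_B^S=(t_S)_\#(\mu_{\mathsf X}|_B)$.

**Theorem 4.1.** *There is a constant $C=C(n,\ell)$ with the following property. For every program as in §2.1, every nonempty $S\subset[n]$, every event $B$, and all $L\ge1$ and $\lambda>0$,*

$$
\big|\{y\in[-L,L]^S:M_\ell\nu_B^S(y)>\lambda\}\big|
\le 2^{-L}+\frac{C\,(1+\log^+\lambda^{-1})^{\ell-1}}{\lambda}\ \mathbb E\big[(K+L)^{\ell-1}\mathbf 1_B\big].
$$

The proof replaces the traces of cost about $j$ by a density of comparable mass and height $2^{O(j+L)}$. Outside an exponentially small set of centers, this density dominates the original measure on all boxes at once, up to doubling the box (Lemma A.3).

**Corollary 4.2.** *Suppose that $\mathbb E[K^{\ell-1}]<\infty$, and let $S\subset[n]$. Then $M_\ell\nu^S_{\mathsf X}<\infty$ Lebesgue-almost everywhere. If $B_1\supset B_2\supset\cdots$ and $\mu_{\mathsf X}(B_i)\to0$, then $M_\ell\nu^S_{B_i}\to0$ Lebesgue-almost everywhere.*

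### 4.2 The Probability of a Small Box

A cube of side $\epsilon$ around a typical rank-$m$ observation has probability of order $\epsilon^m$. For a box, the order is determined by the family of bases.

**Proposition 4.3.** *For $\mu_{\mathsf X}$-almost every $x$, the trace $x$ is regular, the observation $z=t(x)$ has rank $m(x)$, and there is $c>0$ such that*

$$
\mu_{\mathsf Z}(R(z,\epsilon))\ge c\min_{S\in\mathcal B(x)}\epsilon^S\qquad(\epsilon\in(0,c)^n). \tag{4}
$$

*If $\mathbb E[K^{\ell-1}]<\infty$, then for almost every $x$ with $m(x)\le\ell$, the reverse inequality holds with another constant depending on $x$.*

Only the $m(x)$ coordinates of a minimizing basis therefore need to be controlled. This is why Theorem 3.1(a) depends on the rank rather than on $n$.

## 5 Failure below the Threshold

Let $m\ge2$. Listing 1 is a standard program over $\mathsf{Op}_1$ with $T=\Theta(N)$. Every path has rank $m$, and $\mu_{\mathsf Z}$ is equivalent to Lebesgue measure on $(0,1)^m$. Write

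$$
b(z)=\mu_{\mathsf X|\mathsf Z}(H=1\,|\,z),\qquad b^\epsilon(z)=\mu^\epsilon(H=1\,|\,z).
$$

We also fix a grid of tolerances that does not depend on the observation:

$$
\mathcal G=\big\{\epsilon\in\{2^{-1},2^{-2},\dots\}^m:\ \min_i\epsilon_i\ge(\max_i\epsilon_i)^4\big\}.
$$

Any enumeration of $\mathcal G$ is a sequence tending to zero.

**Theorem 5.1.** *Fix $m\ge2$, a kernel, and any law for $N$ in Listing 1.*

*(a) If $\mathbb E[T^{m-1}]<\infty$, then $b^\epsilon(z)\to b(z)$ as $\epsilon\to0$, for almost every $z$.*

*(b) If $\mathbb E[T^{m-1}]=\infty$, then for almost every $z$ we have $b(z)<1$, and every number in $[b(z),1]$ is a limit of $b^\epsilon(z)$ along some sequence $\epsilon\to0$. Moreover, for almost every $z$, the values $b^\epsilon(z)$ do not converge along $\mathcal G$.*

*In both cases, $b$ vanishes outside a set of volume less than $0.011$.*

Take $m=\ell\ge2$ and $\mathbb P[N\ge j]=j^{-(\ell-1)}$. Then $T$ has finite moments of every order below $\ell-1$, and both regimes of Theorem 3.1 fail. Thus the exponent in Corollary 3.2 is optimal over $\mathsf{Op}_1$.

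Part (b) rests on Gallagher's theorem in Diophantine approximation. The use of that theorem to defeat differentiation by boxes is due to Stokolos [21].

## 6 Language Design Considerations

**Verification.** Expected running times and their higher moments can be bounded by existing program logics and supermartingale methods [12, 15]. By Corollary 3.2, such a certificate also proves that separately tuned tolerances are sound. No analysis of the observation density is needed.

**Rounding.** The bit-length term in Definition 2.1 cannot be dropped. In Listing 1, use a primitive floor operation and set $Q=\lfloor\exp(1/U_0-1)\rfloor$ for a uniform $U_0$. The running time is now bounded. However, $\mathbb P[Q\ge q]=1/(1+\ln q)$, so $Q$ has a nonincreasing mass function and $\mathbb E[(\log Q)^{m-1}]=\infty$. The proof of Theorem 5.1(b) uses only these two properties of $Q$, so divergence persists.

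**Primitive densities.** The density term cannot be dropped either. Given $H$, the vector $Z$ in Listing 1 has a density, so it could be drawn by $m$ continuous steps.

**Rotated neighborhoods.** No finite moment of $T$ permits arbitrary rotations. Mix the uniform law on the square ($H=0$) with a uniformly chosen dyadic point of geometrically distributed depth ($H=1$). The running time has a geometric tail, and Bayes rule gives $H=1$ probability zero at almost every nondyadic point. Every such point is arbitrarily close to an atom. A sufficiently thin rectangle centered at the point and containing that atom gives $H=1$ probability arbitrarily close to one.

**Transcendental operations.** The exponent $\beta=2$ enters only through Khovanskii's bound in Lemma A.1. We do not know whether a moment of order $\ell-1$ suffices for standard programs over $\mathsf{Op}_2$.

## 7 Related Work

### 7.1 Conditioning by Limits

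Jacobs [10] gives observations infinitesimal widths governed by a single parameter. Saad [19] argues that such limits need a fixed observation map and relates them to (1) through Pfanzagl's theorem [17]. Theorem 5.1 does not conflict with that theorem. It shows that boxes with unrelated sides need not be admissible.

For cubes, Theorem 3.1(b) with $\ell=1$ is the Besicovitch differentiation theorem [5]. Convergence arguments for approximate Bayesian computation likewise use balls or sets of bounded eccentricity [18]. Huot et al. [9] show that outputs of piecewise-analytic programs lie on countably many manifolds. Theorem 5.1 shows that this structure alone does not justify separate tolerances. Mixtures of uniform and rational data also appear in the study of computable conditioning by Ackerman, Freer, and Roy [1].

We know of no earlier connection between neighborhood limits and running time.

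### 7.2 Differentiation by Boxes

Saks [20] showed that boxes fail to differentiate some integrable densities, and Stokolos [21] gave a short construction from Gallagher's theorem. Jessen, Marcinkiewicz, and Zygmund [11] proved differentiation in $L(\log^+L)^{n-1}$. Zygmund [23] treated boxes with $\ell$ distinct sides, and the corresponding weak-type inequality appears in [4, 8].

These positive results concern densities with respect to Lebesgue measure. We use them as inputs. Theorems 3.1 and 4.1 also cover singular laws, observations of deficient rank, and densities such as the one in Example 3.3.

### 7.3 Quantitative Sard Theorems

Estimates for near-critical values originate with Yomdin; see [22]. Lerario, Rizzi, and Tiberio [16, Theorem G] obtain exponential dependence on the input dimension for polynomial maps of fixed degree. Kosov and Zhukova [14] prove dimension-free estimates for absolutely continuous polynomial images of log-concave measures, with constants depending on the degree and on nondegeneracy.

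A program path can have exponential degree and can be completely degenerate. We therefore prove a bound in terms of circuit size alone (Lemma A.2). Its first part is the usual Jacobian-splitting argument, as in [14, Corollary 2.3]. Its second part combines the critical-point method of real algebraic geometry with reverse-mode differentiation [2] and Ben-Or's device of one unknown per operation [3].

## A Technical Lemmas

Besides the area formula, Sard's theorem, and Lusin's theorem, we use five published results.

**(F1) Weak-type inequality** [4, 8]. For a nonnegative measurable $g$ on $\mathbb R^s$,

$$
|\{M_\ell g>\lambda\}|\le C(s,\ell)\int\frac g\lambda\Big(1+\log^+\frac g\lambda\Big)^{\ell-1}.
$$

This is the inequality for products of cubes, summed over the partitions of the coordinates into at most $\ell$ groups.

**(F2) Strong density theorem** [8, 11]. For measurable $Y\subset\mathbb R^s$ and almost every $y\in Y$, we have $|Y\cap R(y,r)|/|R(y,r)|\to1$ as $r\to0$ in $(0,\infty)^s$.

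**(F3) Reverse-mode differentiation** [2, 7]. A circuit of size $k$ extends to a circuit of size $O(k)$, with the same domain, that computes all first partial derivatives of a chosen node.

**(F4) Counting solutions** [13]. A system of $k$ polynomial equations of degree at most two in $v_1,\dots,v_k$ has at most $2^k$ nondegenerate real solutions (Bézout). If the equations are polynomials of degree at most two in $v_1,\dots,v_k,e^{v_1},\dots,e^{v_k}$, the bound is $2^{k(k-1)/2}\,2^k(2k+1)^k$ (Khovanskii).

**(F5) Gallagher's theorem** [6]. Let $\|\cdot\|$ denote distance to the nearest integer. Suppose that $\psi:\mathbb N\to[0,\infty)$ is nonincreasing and $\sum_q\psi(q)(\log q)^{m-1}=\infty$. Then, for almost every $z\in\mathbb R^m$, the inequality $\prod_i\|qz_i\|<\psi(q)$ holds for infinitely many $q$.

In the three lemmas below, $1\le s\le n$, and constants $C$ depend only on $n$. In particular, they do not depend on the real constants in a circuit.

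**Lemma A.1.** *Suppose that a circuit of size $k$ with $d\ge s$ inputs computes $G:U\to\mathbb R^{d-s}$ and $P:U\to\mathbb R^s$. Let $\Omega\subset U$ be open, let $c$ be a regular value of $G|_\Omega$, and put $\Gamma=\Omega\cap G^{-1}(c)$. For every Borel set $Y\subset\mathbb R^s$,*

$$
\int_{\Gamma\cap P^{-1}(Y)}|dP_1\wedge\dots\wedge dP_s|\le2^{Ck^\beta}|Y|.
$$

*Proof.* By the area formula, the left side is the integral over $y\in Y$ of the number of points of $\Gamma$ at which $P=y$ and the restricted form is nonzero. These points are nondegenerate solutions of $(G,P)=(c,y)$. It suffices to bound the number of such solutions by $2^{Ck^\beta}$.

Introduce one unknown per node and one equation per non-input node. Constants and ring operations give equations of degree at most two. A reciprocal, root, exponential, or logarithm $v$ with argument $v'$ gives, respectively,

$$
vv'=1,\qquad v^2=v',\qquad v=e^{v'},\qquad e^v=v'.
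$$

Add the $d$ linear equations that prescribe the output nodes.

At a point coming from $U$, the derivative of the node equations in the non-input unknowns is triangular with nonzero diagonal. Eliminating those unknowns from the linearized system leaves $(G,P)'$. Thus nondegenerate solutions lift injectively to nondegenerate solutions of a system covered by (F4). ∎

For a circuit $f:U\to\mathbb R^s$ with $d$ inputs, put $W=U\cap(-1,1)^d$ and

$$
J_f^2=\det(f'f'^{\top})=\sum_{I\subset[d],\ |I|=s}(\det\partial_If)^2,\qquad J_f\ge0.
$$

Thus $J_f=0$ wherever $f'$ has rank less than $s$.

**Lemma A.2.** *Let $f$ have size $k$. There is $D=2^{Ck^\beta}$ such that the following hold for all $0<\delta\le1$ and $\Lambda\ge1$.*

*(i) For every Borel set $Y\subset\mathbb R^s$, we have $|\{u\in W:J_f(u)\ge\delta,\ f(u)\in Y\}|\le D|Y|/\delta$.*

*(ii) The set $A=\{u\in W:J_f(u)<\delta,\ \|f(u)\|_\infty<\Lambda\}$ satisfies*

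$$
|f(A)+(-\delta,\delta)^s|\le D\Lambda^{s-1}\delta.
$$

*Proof.* (i) If $J_f\ge\delta$, then $|\det\partial_If|\ge2^{-d}\delta$ for some $I$. Fix $I$ and apply Lemma A.1 with $G=u_{[d]\setminus I}$, $P=f$, and $\Omega=W$. On each slice $G=c$, the points satisfying this determinant bound and $f\in Y$ have measure at most $2^d\delta^{-1}2^{Ck^\beta}|Y|$. Integrate over $c\in(-1,1)^{d-s}$, sum over $I$, and use $d\le k$.

(ii) Put $\Omega=A\times(-1,1)^s$ and $F(u,\xi)=f(u)+\delta\xi$. We must bound $|F(\Omega)|$. We will find an $s$-dimensional level set of a small circuit that meets every nonempty fiber of $F$ in $\Omega$.

*A barrier.* Let $\Phi=\sum_\varphi1/\varphi$, where $\varphi$ ranges over

$$
1-u_j^2,\qquad 1-\xi_i^2,\qquad \Lambda^2-f_i^2,\qquad \delta^2-J_f^2,\qquad v^2.
$$

Here $v$ ranges over the arguments of reciprocals, roots, and logarithms in the circuit for $f$. All these functions are positive on the open set $\Omega$.

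We claim that $\{\Phi\le a\}\cap\Omega$ is compact for every $a>0$. Take a sequence in this set that converges in $[-1,1]^{d+s}$. Every $\varphi$ is at least $1/a$ along the sequence. Suppose that the first $j$ nodes of $f$ are defined and continuous near the limit. If the next node has a domain restriction, its argument is bounded away from zero along the sequence and has the required sign. The same then holds near the limit. By induction, the $u$-coordinate of the limit lies in $U$. Continuity now gives $\varphi\ge1/a$ and $\Phi\le a$ at the limit, which proves the claim.

*A level set.* Define $G:\Omega\to\mathbb R^d$ by

$$
G=\nabla_u\Phi-\delta^{-1}f'(u)^{\top}\nabla_\xi\Phi.
$$

Applying (F3) to each component of $f$ gives a circuit of size $O(k)$ for $f'$. The same size bound follows for the $s\times s$ determinant $J_f^2$ and for $\Phi$. One more application of (F3) gives a circuit of size $O(k)$ for $G$, whose domain contains $\Omega$. By Sard's theorem, choose a regular value $c$ of $G$, and put $\Gamma=G^{-1}(c)\subset\Omega$.

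Let $z\in F(\Omega)$. Since $c\cdot u$ is bounded, the compactness claim shows that $\Phi-c\cdot u$ attains a minimum on $\Omega\cap F^{-1}(z)$. This fiber is the graph $\xi=(z-f(u))/\delta$ over an open set of inputs. Differentiating along the graph gives $G=c$ at the minimum. Hence $F(\Gamma)=F(\Omega)$.

*The volume.* By the area formula and multilinearity,

$$
|F(\Omega)|\le\int_\Gamma|dF_1\wedge\dots\wedge dF_s|
\le\sum_{S\subset[s]}\delta^{s-|S|}\int_\Gamma|df_S\wedge d\xi_{[s]\setminus S}|,
$$

where $df_S=\bigwedge_{i\in S}df_i$. For $S\ne[s]$, the map $(f_S,\xi_{[s]\setminus S})$ takes values in a box of volume at most $2^s\Lambda^{s-1}$. By Lemma A.1, the corresponding term is at most $2^{Ck^\beta}\Lambda^{s-1}\delta$.

For $S=[s]$, expand $df_{[s]}=\sum_I(\det\partial_If)\,du_I$. There are at most $2^d$ coefficients, each smaller than $\delta$ in absolute value on $\Omega$. Lemma A.1 gives $\int_\Gamma|du_I|\le2^s2^{Ck^\beta}$. Summing proves (ii). ∎

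**Lemma A.3.** *Let $f:U\to\mathbb R^s$ have size $k$, and let $L\ge k^\beta$. Let $\rho:W\to[0,2^L]$ be measurable and put $\nu=f_\#(\rho\,du)$. There are a Borel set $E$ with $|E|\le2^{-L}$ and a function $g$ with*

$$
0\le g\le2^{CL},\qquad \int g\le2^s\int\rho,
$$

*such that*

$$
\nu(R(z,r))\le\int_{R(z,2r)}g\qquad\big(z\in[-L,L]^s\setminus E,\ \ r\in(0,\infty)^s\big).
$$

*Proof.* Put $\Lambda=L+1$ and $\delta=2^{-C_1L}$. For each nonempty $S\subset[s]$, let $A_S$ be the set of Lemma A.2(ii) for the map $f_S$. Define

$$
E=\bigcup_{S\ne\varnothing}\big\{z\in[-L,L]^s: z_S\in f_S(A_S)+(-\delta,\delta)^S\big\}.
$$

Then $|E|\le2^s(2L)^sD\Lambda^s\delta$ with $D\le2^{CL}$. This is at most $2^{-L}$ when $C_1$ is large enough.

Put $\nu_\varnothing=\nu$, and put $\nu_S=f_\#(\rho\,\mathbf 1[J_{f_S}\ge\delta]\,du)$ for $S\ne\varnothing$. Let $\tilde\nu_S$ be obtained from $\nu_S$ by adding independent uniform noise on $(-\delta,\delta)$ to each coordinate outside $S$. For $S\ne\varnothing$, Lemma A.2(i) gives

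$$
\tilde\nu_S(Y_1\times Y_2)\le 2^L\,\frac{D|Y_1|}{\delta}\cdot\frac{|Y_2|}{\delta^{s}}
\qquad\big(Y_1\subset\mathbb R^S,\ Y_2\subset\mathbb R^{[s]\setminus S}\big).
$$

This bound on product sets passes to open sets by dyadic decomposition, and then to Borel sets. So $\tilde\nu_S$ has a density $g_S\le2^{CL}$. The same holds for $S=\varnothing$, since $\nu$ has mass at most $2^{L+d}$. The function $g=\sum_Sg_S$ has the required height and mass.

Now fix $z\in[-L,L]^s\setminus E$ and $r$. Let $S=\{i:r_i<\delta\}$ be the set of short sides. Suppose that $S\ne\varnothing$ and $f(u)\in R(z,r)$ for some $u\in W$. Then $\|f_S(u)-z_S\|_\infty<\delta$, so $u\notin A_S$. Since $\|f_S(u)\|_\infty<\Lambda$, it follows that $J_{f_S}(u)\ge\delta$.

Therefore $\nu(R(z,r))=\nu_S(R(z,r))$, and this equality is trivial when $S=\varnothing$. The noise moves each coordinate $i\notin S$ by less than $\delta\le r_i$. Hence

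$$
\nu(R(z,r))=\nu_S(R(z,r))\le\tilde\nu_S(R(z,2r))\le\int_{R(z,2r)}g. \qquad\blacksquare
$$

## B Deferred Proofs

### Proof of Theorem 4.1

Put $s=|S|$ and $\mathsf X_j=\{j-1<K\le j\}$ for $j\ge1$.

*Counting paths.* A path meeting $\mathsf X_j$ has at most $j$ entries and satisfies $\prod_i(1+|a_i|)^{-2}\ge4^{-j}$. Since $\sum_{a\in\mathbb Z}(1+|a|)^{-2}<3$, the number of such paths is at most $4^j\sum_{r=0}^j3^r\le2^{4j}$.

*Bounded inputs.* On each such path, substitute $w_i=u_i/(1-u_i^2)$ with $u_i\in(-1,1)$. The map $t_S$ becomes a circuit of size $O(T_\pi)$, and $T_\pi^\beta\le j$. Also

$$
\frac{dw_i}{du_i}=\frac{1+u_i^2}{1-u_i^2+u_i^4}\,(1+w_i^2)\le4(1+w_i^2).
$$

By Definition 2.1, the density of $\mu_{\mathsf X}|_{B\cap\mathsf X_j}$ in the variables $u$ is therefore at most $4^j2^j=2^{3j}$.

*Replacement by a density.* Apply Lemma A.3 to each pair $(j,\pi)$ with parameter $C_2j+L$, where $C_2\ge5$ is large enough for its hypotheses. The exceptional sets have total measure at most

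$$
\sum_{j\ge1}2^{4j}2^{-5j-L}=2^{-L}.
$$

Summing the resulting functions over $\pi$ gives functions $g_j$ with

$$
0\le g_j\le2^{C_3(j+L)},\qquad \int g_j\le2^s\mu_{\mathsf X}(B\cap\mathsf X_j),
$$

where $C_3\ge1$. Put $g=\sum_jg_j$, which is integrable. Summing the box inequalities of Lemma A.3 gives

$$
M_\ell\nu_B^S\le2^sM_\ell g \tag{5}
$$

on $[-L,L]^S$, outside a set of measure at most $2^{-L}$.

*The logarithmic moment.* At a point where $0<g<\infty$, let $j_0$ be the least index with $\sum_{j\le j_0}g_j\ge g/2$. Then $g\le4\cdot2^{C_3(j_0+L)}$ and $\sum_{j\ge j_0}g_j\ge g/2$. Hence

$$
g\,(1+\log^+g)^{\ell-1}\le C\sum_j(j+L)^{\ell-1}g_j.
$$

Since $j\le2K$ on $\mathsf X_j$, integration gives

$$
\int g\,(1+\log^+g)^{\ell-1}\le C\,\mathbb E[(K+L)^{\ell-1}\mathbf 1_B].
$$

The theorem follows from (5), (F1), and the inequality $1+\log^+(ab)\le(1+\log^+a)(1+\log^+b)$. ∎

### Proof of Corollary 4.2

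For $S=\varnothing$, we have $M_\ell\nu_B^S=\mu_{\mathsf X}(B)$, and both assertions are immediate. Let $S\ne\varnothing$.

Letting $\lambda\to\infty$ in Theorem 4.1 shows that $\{M_\ell\nu_{\mathsf X}^S=\infty\}$ meets $[-L,L]^S$ in measure at most $2^{-L}$. This holds for every $L$, so the set is null.

The functions $M_\ell\nu_{B_i}^S$ decrease with $i$. For fixed $L$, dominated convergence gives $\mathbb E[(K+L)^{\ell-1}\mathbf 1_{B_i}]\to0$. Thus, for every $\lambda>0$, the set $\{\lim_iM_\ell\nu_{B_i}^S>\lambda\}$ also meets $[-L,L]^S$ in measure at most $2^{-L}$. It is therefore null. ∎

### Proof of Proposition 4.3

*Regularity and rank.* On a connected component of $U_\pi$, each minor of $t_\pi'$ is analytic. It therefore vanishes identically or vanishes only on a relatively closed null set. Hence almost every trace is regular.

The map $t_S$ is a submersion wherever $S$ is a basis. It follows that

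$$
|Y|=0\quad\Longrightarrow\quad\mu_{\mathsf X}\{x:S\in\mathcal B(x),\ t_S(x)\in Y\}=0\qquad(Y\subset\mathbb R^S). \tag{6}
$$

By the constant-rank theorem, the observations of rank less than $|S|$ lie on countably many submanifolds of dimension less than $|S|$. Their projection to $\mathbb R^S$ is null. By (6), $\operatorname{rank}(t(x))\ge m(x)$ almost surely. The reverse inequality holds at every regular trace by definition.

*Local coordinates.* Cover the regular traces by countably many connected open sets $V$ on which every $t_S'$ has constant rank. We may also arrange that, for every basis $S$,

$$
t=\phi^S\circ t_S\quad\text{on }V
$$

for a $C^1$ map $\phi^S$ on the open set $t_S(V)$. Indeed, complete $t_S$ to a local coordinate system. The derivatives of $t$ in the remaining coordinates vanish.

Discard the sets $V$ of prior measure zero. If the rank on $V$ is zero, then $t(V)$ is an atom of $\mu_{\mathsf Z}$, and (4) holds.

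Otherwise, (6) shows that $(t_S)_\#(\mu_{\mathsf X}|_V)$ has a density $q_S$ for each basis $S$. Apply (F2) to the sets $\{q_S>1/i\}$. For almost every $x\in V$, with $z=t(x)$, there is $c_1>0$ such that

$$
\int_{R(z_S,r)}q_S\ge c_1r^S \tag{7}
$$

for every basis $S$ and all sufficiently small $r\in(0,\infty)^S$.

*Choosing a basis.* Given $\epsilon$, order the coordinates by increasing tolerance. Build a basis $S$ greedily, keeping a coordinate when its differential is independent of those already kept. Because all ranks are constant on $V$, each $dt_j$ lies throughout $V$ in the span of $\{dt_i:i\in S,\ \epsilon_i\le\epsilon_j\}$. Consequently, $\partial_i\phi_j^S=0$ whenever $\epsilon_i>\epsilon_j$.

On a small cube around $z_S$, the mean value theorem now gives

$$
|\phi_j^S(y)-z_j|\le C_x\sum_{i\in S,\ \epsilon_i\le\epsilon_j}|y_i-z_i|.
$$

There are finitely many bases, so the constant and the size of the cube can be chosen independently of $S$. Thus some $c_2>0$ satisfies $\phi^S(R(z_S,c_2\epsilon_S))\subset R(z,\epsilon)$ for all small $\epsilon$. Applying (7) proves (4).

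*The reverse inequality.* If $m(x)\le\ell$, then every basis $S$ satisfies

$$
\mu_{\mathsf Z}(R(z,\epsilon))\le\nu_{\mathsf X}^S(R(z_S,\epsilon_S))\le2^n\epsilon^SM_\ell\nu_{\mathsf X}^S(z_S).
$$

Under the moment assumption, the last factor is almost surely finite by Corollary 4.2 and (6). ∎

### Proof of Theorem 3.1

Assume that $|h|\le1$, and put $\bar h(y)=\int h\,d\mu_{\mathsf X|\mathsf Z}(\cdot\,|\,y)$. By disintegration, the absolute difference between the two integrals in the theorem is at most

$$
\Delta(\epsilon)=\frac{\int|\bar h(y)-\bar h(z)|\,\kappa_\epsilon(y-z)\,\mu_{\mathsf Z}(dy)}{\int\kappa_\epsilon(y-z)\,\mu_{\mathsf Z}(dy)}.
$$

*The exceptional set.* By Lusin's theorem, choose increasing compact sets $F_i$ such that $\mu_{\mathsf Z}(F_i)\to1$ and $\bar h|_{F_i}$ is continuous. Put $B_i=t^{-1}(\mathbb R^n\setminus F_i)$.

By Proposition 4.3, Corollary 4.2, and (6), almost every trace $x$ has the following properties, where $z=t(x)$:

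- $\operatorname{rank}(z)=m(x)$, and (4) holds;
- $z\in F_i$ for all large $i$;
- $M_\ell\nu_{\mathsf X}^S(z_S)<\infty$ and $M_\ell\nu_{B_i}^S(z_S)\to0$ for every $S\in\mathcal B(x)$.

Fix such a trace. Constants below may depend on $x$ and $\kappa$, but not on $i$ or $\epsilon$.

*The denominator.* For small $\epsilon$, let $S$ be a basis minimizing $\epsilon^S$. In either regime, $\epsilon_S$ has at most $\ell$ distinct entries. By (4),

$$
\int\kappa_\epsilon(y-z)\,\mu_{\mathsf Z}(dy)\ge\gamma^n\mu_{\mathsf Z}(R(z,\gamma\epsilon))\ge c\,\epsilon^S. \tag{8}
$$

*The kernel.* We claim that every event $B$ satisfies

$$
\int_B\sqrt{\kappa_\epsilon(t(x')-z)}\ \mu_{\mathsf X}(dx')\le C\epsilon^SM_\ell\nu_B^S(z_S). \tag{9}
$$

Bound the factors outside $S$ by one, and group the coordinates in $S$ by tolerance. For a group $I$ with common tolerance $e$, rapid decay gives

$$
\prod_{a\in I}\sqrt{\kappa(y_a/e)}\le C\sum_{j\ge0}2^{-(n+1)j}\,\mathbf 1[\|y_I\|_\infty<2^je].
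$$

Multiply these bounds over the groups. The term indexed by $(j_I)_I$ is the indicator of a box with at most $\ell$ distinct sides and volume at most $2^n2^{n\sum_Ij_I}\epsilon^S$. Its coefficient is $C2^{-(n+1)\sum_Ij_I}$. Integrating and summing the geometric series proves (9).

*The numerator.* Fix $i$ with $z\in F_i$, and fix $\rho>0$. Let $\omega_i(\rho)$ be the supremum of $|\bar h(y)-\bar h(z)|$ over $y\in F_i$ with $\|y-z\|_\infty\le\rho$. These points contribute at most $\omega_i(\rho)$ to $\Delta(\epsilon)$.

Outside $F_i$, use $\kappa_\epsilon\le\sqrt{\kappa_\epsilon}$. Where $\|y-z\|_\infty>\rho$, use

$$
\kappa_\epsilon(y-z)\le\theta(\epsilon)\sqrt{\kappa_\epsilon(y-z)},\qquad
\theta(\epsilon)=\sup_{|u|\ge\rho/\|\epsilon\|_\infty}\sqrt{\kappa(u)}\longrightarrow0.
$$

From (8) and (9),

$$
\Delta(\epsilon)\le\omega_i(\rho)+C\max_{S\in\mathcal B(x)}\Big(M_\ell\nu_{B_i}^S(z_S)+\theta(\epsilon)\,M_\ell\nu_{\mathsf X}^S(z_S)\Big).
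$$

Let $\epsilon\to0$, then $\rho\to0$, and then $i\to\infty$. This shows that $\Delta(\epsilon)\to0$.

Weak convergence follows by applying the result to a countable convergence-determining family of bounded continuous functions on $\mathsf X$. ∎

### Proof of Theorem 5.1

Let $g$ be the density of $Z$ given $H=1$. Then $b=g/(1+g)<1$ almost everywhere. The density $g$ vanishes outside a union of cubes of total volume at most

$$
\sum_{q\ge1}q^m(10q^3)^{-m}=10^{-m}\zeta(2m)<0.011.
$$

Part (a) is Corollary 3.2 with $\ell=m$. We prove part (b).

*Diophantine approximation.* The mass function

$$
\psi(q)=\mathbb P[Q=q]=\mathbb E\big[2^{-N}\mathbf 1[2^N\ge q]\big]
$$

is nonincreasing. Given $N$, we have $Q>2^{N-1}$ with probability $1/2$. Since $T=\Theta(N)$, it follows that $\sum_q\psi(q)(\log q)^{m-1}=\infty$.

Apply (F5) to $\psi/j$ for each integer $j\ge1$. For almost every $z\in(0,1)^m$, there is a sequence $q\to\infty$ along which

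$$
\frac{\prod_i\|qz_i\|}{\psi(q)}\longrightarrow0. \tag{10}
$$

By Borel–Cantelli, we may also assume that $\|qz_i\|\ge q^{-2}$ for every $i$ and all large $q$.

*Choosing tolerances.* For large $q$ in this sequence, the integer $a_i$ nearest to $qz_i$ lies in $\{0,\dots,q-1\}$. Given $H=1$, the event $\{Q=q,\ A=a\}$ has probability $\psi(q)q^{-m}$. On this event,

$$
|Z_i-z_i|\le\frac{\|qz_i\|}{q}+\frac1{10q^3}\le\frac{2\|qz_i\|}{q}.
$$

Let $\epsilon_i$ be the power of two in $\big[2\|qz_i\|/(\gamma q),\ 4\|qz_i\|/(\gamma q)\big)$. Then $q^{-3}\le\epsilon_i\le2/(\gamma q)$. Thus $\epsilon\to0$, and $\epsilon\in\mathcal G$ for large $q$.

On the event above, $\kappa_\epsilon(Z-z)\ge\gamma^m$. Given $H=0$, the expectation of $\kappa_\epsilon(Z-z)$ is at most $(\int\kappa)^m\prod_i\epsilon_i$. By (10),

$$
\frac{b^\epsilon(z)}{1-b^\epsilon(z)}\ \ge\ \frac{\gamma^m\psi(q)q^{-m}}{(\int\kappa)^m\prod_i\epsilon_i}\ \ge\ \frac{c\,\psi(q)}{\prod_i\|qz_i\|}\longrightarrow\infty.
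$$

So $b^\epsilon(z)\to1$ along a subsequence of $\mathcal G$. Along the vectors $(2^{-j},\dots,2^{-j})\in\mathcal G$, Theorem 3.1(b) with $\ell=1$ gives $b^\epsilon(z)\to b(z)<1$ almost everywhere. This proves divergence along $\mathcal G$.

*Intermediate values.* For $p\in L^1(\mathbb R^m)$, we have

$$
\int\kappa_\epsilon(y-z)\,p(y)\,dy=\epsilon^{[m]}\int\prod_i\kappa(u_i)\ p(z_1+\epsilon_1u_1,\dots,z_m+\epsilon_mu_m)\,du.
$$

This expression is continuous in $\epsilon$, because dilations act continuously on $L^1$. The denominator of $b^\epsilon(z)$ is positive, so $b^\epsilon(z)$ is continuous in $\epsilon$ as well.

For every $\rho>0$, the connected set $(0,\rho)^m$ contains tolerances giving values arbitrarily close to $b(z)$, and others giving values arbitrarily close to $1$. It therefore contains tolerances giving each value in $(b(z),1)$. Hence every number in $[b(z),1]$ is a limit along some sequence $\epsilon\to0$. ∎
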